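# Bayesian inference in epidemics with a latent period: blind identification from a single outbreak

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a single outbreak reveals when the generation interval, the delay from infection to measurement, and the population size are all unknown. The model is the deterministic Kermack–McKendrick epidemic with constant contact patterns and a strictly positive minimal latent period. In a homogeneous population, the signal on any time window determines the reproduction number $R_0$ and both distributions, provided the order to which the delay vanishes at its onset is known. In a heterogeneous population with compartmental delays of unknown structure, it determines the attack rate. Both results persist for binary tests with a known link function but unknown threshold and slope.

Rates are obtained for homogeneous populations under bounded parameter ranges, a bounded generation interval, a delay of known shape on a short initial interval, a test response known up to scale, and a prior mass condition. For every $\varepsilon>0$, the posterior from $n$ binary tests then contracts for $R_0$ at the rate $\exp(-(\log n)^{1-\varepsilon})$. For the generation-interval distribution the Wasserstein rate is $(\log n)^{-1+\varepsilon}$, and no method improves the exponent $-1$.

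## 1. Introduction

Disease monitoring increasingly relies on indirect signals, such as pathogens detected in sewage or in pooled environmental samples. These signals lag behind the infections, come in units that cannot be converted into numbers of people, and are often reported only as positive or negative. Turning them into a reproduction number normally takes outside information. A growth rate gives $R_0$ only together with the generation-interval distribution [16], and wastewater analyses prescribe the form of both this distribution and the shedding profile, see, e.g., [14].

Bronstein, Engblom and Marin [2] asked what limits Bayesian inference from data of this kind. For a stationary Ornstein–Uhlenbeck approximation observed through a threshold, they showed that the parameters cannot all be identified, and that uncertainty about the threshold is never resolved. Their simulations nevertheless recovered $R_0$ much more accurately than the individual rates in a model with an environmental compartment. Their theory reaches a transient outbreak only through local linearization.

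Identifiability from an outbreak curve has been studied for compartment models with finitely many parameters [15], including SIR models with unreported cases [5] or with an unknown observation function [11]. The practical difficulties of early inference are analyzed in [12]. In these works the model fixes the form of the generation interval. If the generation interval and the delay are both left free, one curve has to determine two functions and a scale factor. I know of no published result showing that this is possible.

We show that a strictly positive minimal latent period makes it possible in the deterministic Kermack–McKendrick model [9].

- In a homogeneous population all three unknowns are identified, given the order of vanishing of the delay at its onset (Theorem 3.1).
- In a population with an unknown finite number of types and unknown compartmental delays, the attack rate is identified (Theorem 3.3).
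- Both conclusions hold for suitably designed uncalibrated binary tests (Theorem 4.1).
- Suppose further that the population is homogeneous, the parameters and generation interval are bounded, the delay has a known shape near its onset, and the test response is known up to scale. For priors with enough mass near the truth, $R_0$ is then learned faster than any power of $1/\log n$ (Theorem 4.4). The generation-interval distribution cannot be learned faster than $1/\log n$ (Proposition 5.1).

The last result is a rigorous counterpart, in a different model, of the contrast observed in [2].

The mechanism is that latency makes the outbreak curve an entire function of time. Along one line in the complex plane it grows like a tower of exponentials, and there transmission and measurement act at different orders of magnitude. The tools are classical: Nevanlinna's proof of Borel's theorem [13, 8], the two-constants argument, polynomial approximation [3], and the prior mass method for posteriors [6].

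The model is set up in §2. In §3 the signal is assumed to be directly accessible, and in §4 it is replaced by binary tests. Examples and limits are given in §5, and §6 concludes.

## 2. The Kermack–McKendrick outbreak

This section defines the model and the signal, and then continues both to complex time. For a measure $\mu$ on $[0,\infty)$ we write
$$\mu*f(t)=\int f(t-\tau)\,\mu(d\tau),\qquad \mu[\lambda]=\int e^{-\lambda\tau}\mu(d\tau).$$
The operator $d/dt$ is denoted by $\partial$, and $W_1$ is the Wasserstein distance.

### 2.1 Disease spread modeling

Consider $d$ types of individuals, for example age groups or nodes in a network. Let $z_j(t)$ be the fraction of type $j$ infected by time $t$. Transmission is described by a $d\times d$ matrix $A$ of finite nonnegative measures, and, componentwise,
$$z=1-\exp(-A*z). \tag{2.1}$$

**Assumption 2.1** (*Latent period*). The entries of $A$ are supported in $[L,\infty)$ for some $L>0$. The matrix $A[0]$ is irreducible, with spectral radius $R_0>1$.

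This is in force everywhere except in §5.3, and $L$ need not be known. The growth rate is the unique $r>0$ for which $A[r]$ has spectral radius one. Let $\xi$ be the associated positive eigenvector, with largest entry one. The outbreak is the solution of (2.1) with
$$z(t)=\xi e^{rt}+O(e^{2rt}),\qquad t\to-\infty. \tag{2.2}$$
Up to a time shift, this is the curve followed by a major outbreak started by a few cases in a large population; see [4, 1] for precise statements.

The monitored signal is
$$w(t)=\sum_{j=1}^d N_j\,(k_j*z_j')(t-t_0). \tag{2.3}$$
The delay $k_j$ is a probability measure on $[0,\infty)$, such as a normalized shedding profile. The weight $N_j\ge0$ is the size of type $j$ in signal units, and $N=\sum_jN_j>0$. The *attack rate* is
$$\zeta=N^{-1}\sum_jN_jz_j(\infty)=N^{-1}\int_{\mathbb R}w(t)\,dt. \tag{2.4}$$
When all types shed equally, $\zeta$ is the fraction of the monitored susceptible population that is eventually infected.

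The model is *homogeneous* if $d=1$. Then $g=A/R_0$ is the generation-interval distribution, and letting $t\to\infty$ in (2.1) gives $R_0=-\log(1-\zeta)/\zeta$. A fixed lag can be absorbed into $t_0$, so for $d=1$ we take the support of $k$ to begin at $0$.

### 2.2 The outbreak in complex time

When all generation intervals are equal, the function $1+y$ below is the Poincaré function familiar from branching processes [7].

**Lemma 2.2** (*Entire continuation*). *Problem (2.1)–(2.2) has exactly one solution with values in $[0,1]^d$, and $z'>0$. There are vectors $y_m\ge\xi^m/m!$ such that $y(t)=\sum_{m\ge1}y_me^{mrt}$ is entire and*
$$1+y=\exp(A*y),\qquad z(t)=-y(t+\mathrm i\pi/r).$$

*Proof.* Regard $y$ as a power series in $v=e^{rt}$ with $y_1=\xi$. Then $Y=A*y$ has coefficients $A[mr]y_m$, and the equation $1+y=e^Y$ reads
$$y=\xi v+\sum_{m\ge2}(\mathrm{Id}-A[mr])^{-1}(e^Y-1-Y)_m\,v^m, \tag{2.5}$$
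where $(\cdot)_m$ is the $m$th coefficient. In the norm $|x|=\max_j|x_j|/\xi_j$, the matrix $A[mr]$ has norm at most $e^{-(m-1)rL}$. The inverses in (2.5) are therefore nonnegative Neumann series, uniformly bounded in $m$.

The norm $\|y\|_\rho=\sum_m|y_m|\rho^m$ is submultiplicative. Hence the right side of (2.5) is a contraction of the ball $\|y\|_\rho\le2\rho$, for a small $\rho$ depending only on a lower bound for $rL$. Induction in (2.5) gives $y_m\ge\xi^m/m!$. If the series for $y$ converges on $\operatorname{Re}t<T$, then the series for $Y$, and hence that for $y=e^Y-1$, converges on $\operatorname{Re}t<T+L$. Thus $y$ is entire.

The function $z(t)=-y(t+\mathrm i\pi/r)$ is real on $\mathbb R$ and satisfies (2.1)–(2.2). Its derivative is positive near $-\infty$. The identity $z'=(1-z)\,A*z'$ propagates this in steps of length $L$, so $0<z<1$.

Finally, the difference $f$ of two solutions satisfies $|f_j|\le\sum_lA_{jl}*|f_l|$. The finite number $\sup_te^{-2rt}|f(t)|$ is then at most $e^{-rL}$ times itself, so $f=0$. ∎

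We shall use the shifted functions
$$u(t)=y(t-t_0)=\sum_{m\ge1}u_me^{mrt},\qquad U=A*u=\log(1+u),$$
$$S(t)=1-z(t-t_0)=\exp U(t+\mathrm i\pi/r).$$
The coefficients of $u$ and $U$ are positive. So $|U(t)|\le U(\operatorname{Re}t)$, and likewise for $u$ and for all derivatives. The signal is entire and positive on $\mathbb R$, with
$$w(t)=\sum_{m\ge1}(-1)^{m-1}w_me^{mrt},\qquad w_m=mr\sum_jN_j\,k_j[mr]\,u_{j,m}>0. \tag{2.6}$$
Two signals that agree on an interval thus agree everywhere, and have the same $r$ and the same $w_m$. Quantities belonging to a second model carry a tilde.

## 3. Identification with full information

In this section $w$ is known on a compact interval $I$ of positive length. We treat homogeneous populations in §3.1 and heterogeneous ones in §3.2. The quantitative estimate behind the posterior rates is proved in §3.3.

### 3.1 Unknown delays

Say that $k$ has *onset order* $\alpha\ge0$ if $k([0,s])/s^\alpha$ is bounded above and away from zero as $s\downarrow0$. The order is often fixed by the kind of measurement. Reporting delays in whole days have $\alpha=0$. Prevalence after a fixed latent period has $\alpha=1$, whatever the law of the infectious period.

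**Theorem 3.1** (*Blind identification*). *Consider two homogeneous models whose delays have the same onset order. If $w=\tilde w$ on $I$, then*
$$A=\tilde A,\qquad k=\tilde k,\qquad N=\tilde N,\qquad t_0=\tilde t_0.$$
*In particular, they have the same $R_0$ and the same generation-interval distribution.*

*Proof.* By (2.6), $r=\tilde r$ and
$$N\,k[mr]\,u_m=\tilde N\,\tilde k[mr]\,\tilde u_m,\qquad m\ge1. \tag{3.1}$$
Since $k[\lambda]=\lambda\int_0^\infty e^{-\lambda s}k([0,s])\,ds$, both $k[\lambda]$ and $\tilde k[\lambda]$ are comparable to $\lambda^{-\alpha}$ for $\lambda\ge r$. Hence $C^{-1}u_m\le\tilde u_m\le Cu_m$ for all $m$. The coefficients are positive, so the same inequalities hold between $u$ and $\tilde u$ on $\mathbb R$. It follows that
$$\Delta=\tilde U-U=\log\frac{1+\tilde u}{1+u}$$
is bounded on $\mathbb R$.

The coefficients of $\Delta$ are $\Delta_m=\tilde A[mr]\tilde u_m-A[mr]u_m$. Introduce the finite signed measure $B=N\,\tilde A*k-\tilde N\,A*\tilde k$. By (3.1),
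$$\tilde N\,\tilde k[mr]\,\Delta_m=B[mr]\,u_m.$$
Convolving once more with $B$ gives
$$\tilde N\,(B*\tilde k*\Delta)(t)=\sum_{m\ge1}B[mr]^2\,u_m\,e^{mrt}.$$
The left side is bounded on $\mathbb R$, and every term on the right is nonnegative. Letting $t\to\infty$ forces $B[mr]=0$ for all $m$. Hence $\Delta=0$ and $u=\tilde u$.

We now have $A[mr]=\tilde A[mr]$ and $Nk[mr]=\tilde N\tilde k[mr]$ for all $m\ge1$. In the variable $x=e^{-r\tau}\in(0,1]$ these are moments, and they determine the measures. Thus $A=\tilde A$ and $Nk=\tilde N\tilde k$, whence $N=\tilde N$ and $k=\tilde k$. Finally $u_1=e^{-rt_0}$ determines $t_0$. ∎

### 3.2 Heterogeneous populations

Call a delay *compartmental* if
$$k[\lambda]=P(\lambda)^{-1}\sum_{l}Q_l(\lambda)e^{-\tau_l\lambda},\qquad\lambda\ge0,$$
for finitely many polynomials $Q_l$ and lags $\tau_l\ge0$, and a polynomial $P$ without zeros on $[0,\infty)$. This includes phase-type laws, finitely supported laws, and their finite mixtures and convolutions.

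We need a variant of Borel's theorem. The proof is Nevanlinna's Wronskian argument [13].

**Lemma 3.2** (*No nonzero constant*). *Let $f_1,\dots,f_q$ be nonconstant entire functions and $Q_1,\dots,Q_q$ polynomials. If $\sum_lQ_l(\partial)e^{f_l}$ is constant, then it is zero.*

*Proof.* Write $F_l=Q_l(\partial)e^{f_l}=a_le^{f_l}$, where $a_l$ is a polynomial in the derivatives of $f_l$. Suppose that $1$ is a linear combination of the $F_l$, and take a shortest one. After renumbering and rescaling, $F_1+\dots+F_q=1$ with the $F_l$ linearly independent.

Let $\mathcal T(\rho,\cdot)$ be the Nevanlinna characteristic. Let $\mathbb F$ consist of the meromorphic $\varphi$ such that
$$\mathcal T(\rho,\varphi)=o\Big(\max_{l\le q}\mathcal T(\rho,e^{f_l})\Big)$$
as $\rho\to\infty$ outside a set of finite measure. By the first main theorem, $\mathbb F$ is a field. The lemma on the logarithmic derivative [8, Ch. 2] bounds the proximity function of $\varphi'/\varphi$ by $O(\log^+\mathcal T(\rho,\varphi)+\log\rho)$ outside such a set. Each $e^{f_l}$ is transcendental, so $\mathbb F$ is closed under differentiation and contains every $f_l'$. It therefore contains $a_l$ and all $F_l^{(j)}/F_l$.

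The equations
$$\sum_l\frac{F_l^{(j)}}{F_l}\,F_l=\mathbf 1_{j=0},\qquad 0\le j<q,$$
form a linear system for the $F_l$ with coefficients in $\mathbb F$. Its determinant is the Wronskian divided by $\prod_lF_l$, which is not identically zero. So all $F_l$, and hence all $e^{f_l}=F_l/a_l$, belong to $\mathbb F$. This contradicts the definition of $\mathbb F$. ∎

**Theorem 3.3** (*Attack rate*). *Consider two models with compartmental delays and arbitrary, possibly different, numbers of types. If $w=\tilde w$ on $I$, then $N=\tilde N$ and $\zeta=\tilde\zeta$. If both models are homogeneous, then also $R_0=\tilde R_0$.*

*Proof.* The signals agree on $\mathbb R$. Integrating them from $-\infty$ gives
$$\sum_jN_j\,k_j*S_j-\sum_j\tilde N_j\,\tilde k_j*\tilde S_j=N-\tilde N.$$
Let $P$ be a common denominator for all the delays, and apply $P(\partial)$. Acting termwise on the series, we see that $P(\partial)(k_j*S_j)$ is a finite sum of terms $Q(\partial)S_j(\cdot-\tau)$. Each $S_j(\cdot-\tau)$ is the exponential of a nonconstant entire function. Lemma 3.2 gives $P(0)(N-\tilde N)=0$, so $N=\tilde N$. The remaining claims follow from (2.4) and the final size relation. ∎

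No onset order is assumed here, and the kernels in $A$ remain arbitrary subject to Assumption 2.1.

### 3.3 Stability

Let $k_0$ be either $\delta_0$ or a convolution of finitely many measures $e^{-\rho\tau}d\tau$ with known $\rho\ge0$. Then $k_0[\lambda]=1/P(\lambda)$ for a polynomial $P$.

**Assumption 3.4** (*The class $\Theta$*). Fix $k_0$ and constants $0<L<L'$, $1<R_-<R_+$ and $M\ge1$. The class $\Theta$, assumed nonempty, consists of the homogeneous models $\theta=(A,k,N,t_0)$ such that:

1. $A$ is supported in $[L,L']$ and $R_0\in[R_-,R_+]$;
2. on $[0,L)$ we have $k=\gamma k_0$, for some unknown $\gamma\in[1/M,M]$;
3. $N\in[1/M,M]$ and $|t_0|\le M$.

Both $g$ and the restriction of $k$ to $[L,\infty)$ are arbitrary in shape. The choice $k_0=\delta_0$ covers delays in whole days. The choice $k_0=d\tau$ covers prevalence after a fixed latent period, when the infectious period lasts at least $L$. One further factor $e^{-\rho\tau}d\tau$ adds an environmental compartment with known decay rate.

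From now on $c$ and $C$ denote positive constants that are uniform over $\Theta$. The growth rate lies in a fixed interval $[r_-,r_+]\subset(0,\infty)$. The proof of Lemma 2.2 shows that $u$ and $U$ are bounded on each half-plane $\operatorname{Re}t\le T$, uniformly over $\Theta$.

**Lemma 3.5** (*Separation of scales*). *For every $\eta>0$ and all sufficiently large real $t$, uniformly over $\Theta$,*
$$U(t-L/2)\le U(t)^\eta,\qquad U'(t)\le U(t)^{1+\eta}.$$

*Proof.* We have $U(t)\ge e^{r(t-t_0)}$ and $U(t)\ge e^{U(t-L')}-1$. Hence $t^{-1}\log U(t)\to\infty$ uniformly. Since $\log U$ is convex and $U(0)\le C$, the slope of $\log U$ also tends to infinity uniformly.

Given $p\ge1$, we therefore have $U(s+L/2)\ge pU(s)$ for large $s$. The inequality $e^{px}-1\ge(e^x-1)^p$ for $x\ge0$, followed by Jensen's inequality, gives for large $t$
$$U(t)\ge\int\big(e^{U(t-L/2-\tau)}-1\big)^p A(d\tau)\ge R_0^{1-p}\,U(t-L/2)^p.$$
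Taking $p>1/\eta$ proves the first bound. Since $U'$ is increasing,
$$U'(t)=A*(U'e^U)(t)\le U'(t-L)\,(U(t)+R_0)\le\frac2L\,U(t-L/2)\,(U(t)+R_0).$$
The first bound with $\eta/2$ now gives the second. ∎

Let $\bar\tau=\int\tau\,g(d\tau)$ be the mean generation interval.

**Theorem 3.6** (*Stability*). *For every $\varepsilon\in(0,1)$ there is $\delta_\varepsilon>0$, depending also on $\Theta$ and $I$, with the following property. If $\theta,\tilde\theta\in\Theta$ and $\sup_I|w-\tilde w|\le\delta\le\delta_\varepsilon$, then*
$$|R_0-\tilde R_0|+|\bar\tau-\tilde{\bar\tau}|\le\exp\big(-(\log1/\delta)^{1-\varepsilon}\big),\qquad W_1(g,\tilde g)\le(\log1/\delta)^{-1+\varepsilon}.$$

*Proof.* Fix $\eta\in(0,1/5)$ with $(1-5\eta)/(1+4\eta)>1-\varepsilon$, and define $K$ by $K^{1+4\eta}=\log(1/\delta)$. All estimates below hold for sufficiently large $K$.

Define $T$ by $\max(U(T),\tilde U(T))=K$. By symmetry we may assume that $U(T)=K$. Then $T\to\infty$ uniformly as $K\to\infty$, and $T\le C\log K$. Put
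$$h=K^{-\eta}/32,\qquad b=T+4h.$$
By Lemma 3.5,
$$|U|,\,|\tilde U|\le2K\quad\text{and}\quad|U'|,\,|\tilde U'|\le4K^{1+\eta}\qquad\text{on }\operatorname{Re}t\le b. \tag{3.2}$$

**Step 1: propagation of smallness.** Let $\mathcal Q=\{\operatorname{Re}t\le b-h,\ |t|\le2b\}$. Suppose that an entire function $\varphi$ satisfies $|\varphi|\le B$ on $\operatorname{Re}t\le b$, with $B\ge1$. Suppose also that $|\varphi|\le\epsilon\le1$ on a segment $\Gamma\subset\mathcal Q$ of length $h$. We claim that
$$|\varphi|\le B\,\epsilon^{K^{-3\eta}}\quad\text{on }\mathcal Q. \tag{3.3}$$

Let $\psi(t)$ be the average over $s\in\Gamma$ of the Green function of the half-plane,
$$\tfrac12\log\left(1+\frac{4(b-\operatorname{Re}t)(b-\operatorname{Re}s)}{|t-s|^2}\right).$$
The function $\psi$ is bounded, continuous, harmonic off $\Gamma$, and zero on $\operatorname{Re}t=b$. Moreover $\psi\le C\log(b/h)$ on $\Gamma$ and $\psi\ge ch^2/b^2$ on $\mathcal Q$. The maximum principle for subharmonic functions bounded above gives
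$$\log|\varphi|\le\log B+\frac{\psi}{\max_\Gamma\psi}\log\epsilon.$$
Since $b\le C\log K$, the ratio is at least $K^{-3\eta}$ on $\mathcal Q$. This proves (3.3).

**Step 2: removing the delays.** By (2.6) and (3.2), $|w-\tilde w|\le Nu'(b)+\tilde N\tilde u'(b)\le e^{3K}$ on $\operatorname{Re}t\le b$. Applying (3.3) with $\Gamma\subset I$ gives
$$|w-\tilde w|\le\exp(3K-K^{1+\eta})\le e^{-K}\quad\text{on }\mathcal Q.$$
By Cauchy's estimates, $|P(\partial)(w-\tilde w)|\le1$ on the convex set
$$\mathcal Q'=\{\operatorname{Re}t\le b-2h,\ |t|\le2b-h\}.$$

The measure $k-\gamma k_0$ is supported in $[L,\infty)$. Hence $\lambda\,|P(\lambda)k[\lambda]-\gamma|\le Ce^{-L\lambda/2}$ for $\lambda\ge r_-$. Comparing coefficients and using Lemma 3.5, we get on $\operatorname{Re}t\le b$
$$|P(\partial)w+N\gamma S'|\le C\,u(b-L/2)\le C\exp\big((2K)^\eta\big).$$
The same holds for the second model. Subtracting the two estimates and integrating from $0$ yields
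$$|N\gamma S-\tilde N\tilde\gamma\tilde S|\le Cb\exp\big((2K)^\eta\big)\le e^{K/8}\quad\text{on }\mathcal Q'. \tag{3.4}$$

**Step 3: comparing the outbreaks.** The disc of radius $2h$ about $t_*=T-\mathrm i\pi/r$ lies in $\mathcal Q'$. On this disc (3.2) gives $|U(t+\mathrm i\pi/r)-K|\le K/2$, and so $|S|\ge e^{K/2}$. Define the entire function
$$\Delta(t)=\tilde U(t+\mathrm i\pi/\tilde r)-U(t+\mathrm i\pi/r),\qquad e^\Delta=\tilde S/S.$$
By (3.4), $e^\Delta$ is within $Ce^{-3K/8}$ of the constant $N\gamma/(\tilde N\tilde\gamma)\ge c$ on the disc. Cauchy's estimate then gives $|\Delta'|\le e^{-K/4}$ for $|t-t_*|\le h$.

We also have $|\Delta'|\le8K^{1+\eta}$ on $\operatorname{Re}t\le b$. A second application of (3.3), now directed back from $t_*$, yields
$$|\Delta'|\le8K^{1+\eta}\exp(-K^{1-3\eta}/4)\quad\text{on }\mathcal Q.$$
Each of the two terms of $\Delta$ is periodic in the imaginary direction, with mean zero. Therefore
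$$\int_0^1\!\!\int_0^1\Delta\big(t+2\pi\mathrm is/r+2\pi\mathrm i\tilde s/\tilde r\big)\,ds\,d\tilde s=0.$$
So on any fixed compact set $|\Delta|\le C\sup_{\mathcal Q}|\Delta'|$, and there
$$|\Delta|+|S-\tilde S|\le\epsilon_1:=\exp(-K^{1-4\eta}). \tag{3.5}$$

**Step 4: recovering the kernel.** By (2.1),
$$(A-\tilde A)*(1-S)=\Delta-\tilde A*(\tilde S-S).$$
By (3.5), the right side is at most $C\epsilon_1$ on the segment $\operatorname{Re}t=0$, $|\operatorname{Im}t|\le\pi/r$. The Fourier coefficients of the left side are $\pm(A-\tilde A)[mr]\,u_m$, and $u_m\ge(Cm)^{-m}$ by Lemma 2.2. With $x=e^{-r\tau}$ we obtain
$$\Big|\int x^m\,d(A-\tilde A)\Big|\le(Cm)^m\epsilon_1,\qquad m\ge1.$$

Put $J=\lfloor K^{1-5\eta}\rfloor$ and write a test function as $\phi(\tau)=x\chi(x)$, with $|\chi|\le C$. Suppose that a polynomial of degree less than $J$ approximates $\chi$ within $\epsilon_2\le1$ on $[e^{-rL'},e^{-rL}]$. This polynomial is bounded on an interval of length at least $c$, so its coefficients have absolute sum at most $C^J$. Hence
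$$\Big|\int\phi\,d(A-\tilde A)\Big|\le C\epsilon_2+(CJ)^J\epsilon_1\le C\epsilon_2+e^{-J}.$$

For $\phi=1$ and $\phi=\tau$, the function $\chi$ is holomorphic on $\operatorname{Re}x>0$, and Bernstein's theorem allows $\epsilon_2=Ce^{-cJ}$. For $1$-Lipschitz $\phi$ with $\phi(L)=0$, Jackson's theorem allows $\epsilon_2=C/J$. Both theorems are in [3, Ch. 7]. Dividing by the total masses gives
$$|R_0-\tilde R_0|+|\bar\tau-\tilde{\bar\tau}|\le Ce^{-cJ},\qquad W_1(g,\tilde g)\le C/J.$$
By the choice of $\eta$, $J/(\log1/\delta)^{1-\varepsilon}\to\infty$, and the theorem follows. ∎

## 4. Bayesian inference from surveillance data

We now observe only independent binary tests $X_1,\dots,X_n$, taken at equispaced times $t_i$ covering $I$. A test at time $t$ is positive with probability $p_\theta(t)=F(w_\theta(t))$. We first let the response $F$ be uncalibrated. We then derive rates when it is known up to the scale of its argument.

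### 4.1 Uncalibrated binary tests

Two designs are considered.

**(a) One test.** Here $F(x)=H(a+\kappa\log x)$, where $H:\mathbb R\to(0,1)$ is a known, strictly increasing link. The parameters $a\in\mathbb R$ and $\kappa>0$ are unknown.

**(b) Two dilutions.** Here $F$ is an unknown strictly increasing function. Each sample is tested twice, with probabilities $F(w(t))$ and $F(w(t)/D)$, where $D>1$ is unknown. For the true model we require that $w'>0$ on $(-\infty,\max I]$ and that $w$ grows by more than a factor $D$ over $I$.

Design (b) is an analogue of the trinary filter in [2, §4.4].

**Theorem 4.1** (*Calibration is unnecessary*). *Under either design, two models with the same test probabilities on $I$ have proportional signals. Consequently, the test probabilities determine $(A,k,t_0)$ in the setting of Theorem 3.1, and $\zeta$ in the setting of Theorem 3.3.*

*Proof.* Put $\nu=\tilde r/r$. We first show that $\tilde w=cw^\nu$ near $-\infty$ for some $c>0$.

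In design (a), $\log\tilde w$ is an affine function of $\log w$ on $I$, and hence on $\mathbb R$ by analyticity. The leading terms of (2.6) show that the slope is $\nu$.

In design (b), the function $\Phi=\tilde w\circ w^{-1}$ is real analytic on $(0,w(\max I))$. If $t,t'\in I$ and $w(t')=w(t)/D$, then
$$\tilde F(\tilde w(t'))=F(w(t)/D)=\tilde F(\tilde w(t)/\tilde D).$$
Thus $\Phi(x/D)=\Phi(x)/\tilde D$ on an interval, and therefore on the whole domain. Since $\Phi(x)\sim cx^\nu$ as $x\to0$, we get $\tilde D=D^\nu$. Then $\Phi(x)/x^\nu$ is invariant under $x\mapsto x/D$, so it equals $c$.

In both designs, the second terms of (2.6) now give
$$(\tilde w_2/\tilde w_1)\,e^{\tilde rt}\sim\nu\,(w_2/w_1)\,e^{rt},\qquad t\to-\infty.$$
All these coefficients are positive, so $\tilde r=r$ and $\nu=1$. Rescaling the weights $\tilde N_j$ makes the signals equal, and the theorems of §3 apply. ∎

The scale $N$ is confounded with the test threshold, as in [2, §4.2]. This confounding does not affect $R_0$ or $\zeta$.

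Write $p_0=p_{\theta_0}$ and $\ell_\theta=\operatorname{logit}p_\theta-\operatorname{logit}p_0$. The log-likelihood ratio of $\theta$ against $\theta_0$ is
$$-\sum_i\mathrm{KL}\big(p_0(t_i),p_\theta(t_i)\big)+\sum_i\big(X_i-p_0(t_i)\big)\ell_\theta(t_i), \tag{4.1}$$
where $\mathrm{KL}$ is the divergence between Bernoulli laws. In design (b) the sums run over both tests, which are taken to be independent.

**Corollary 4.2** (*Consistency*). *Let the prior be carried by a compact metric space of models and responses, all in one setting of Theorem 4.1. Assume that the test probabilities lie in $(0,1)$ and depend continuously on $\theta$ in $C(I)$. Assume also that the identified quantity, $(A,k,t_0)$ with the weak topology or $\zeta$, is continuous in $\theta$. Then its posterior is consistent at every $\theta_0$ in the support of the prior.*

*Proof.* The functions $\ell_\theta$ form a compact subset of $C(I)$. By a finite net and the law of large numbers, the second sum in (4.1) is $o_P(n)$ uniformly in $\theta$. The first sum, divided by $n$, converges uniformly to a continuous function $\mathcal K(\theta)$, which vanishes only if $p_\theta=p_0$.

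By Theorem 4.1 and compactness, $\mathcal K\ge c>0$ wherever the identified quantity lies outside a given open neighborhood of its true value. The set $\{\mathcal K<c/2\}$ has positive prior mass, and Bayes' formula gives the claim. ∎

### 4.2 Rate of contraction

We return to the class $\Theta$. Let $F:(0,\infty)\to(0,1)$ be known and continuously differentiable, with $F'>0$. An unknown detection threshold and an unknown population size are both absorbed in $N$. Put
$$\operatorname{dist}(\theta,\tilde\theta)=|R_0-\tilde R_0|+W_1(g,\tilde g)+W_1(k,\tilde k)+|N-\tilde N|+|t_0-\tilde t_0|.$$

**Lemma 4.3** (*The forward map*). *Uniformly over $\Theta$ and on $I$,*
$$c\le w\le C,\qquad|w'|\le C,\qquad|w-\tilde w|\le C\operatorname{dist}(\theta,\tilde\theta).$$

*Proof.* The upper bounds follow from (2.6). Near $-\infty$ we have $z'\ge e^{rt}/2$. The identity $z'=(1-z)A*z'$, with $1-z\ge e^{-R_+}$, then bounds $z'$ below on compact sets. Since $k([0,L))\ge c$, this gives $w\ge c$.

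Abbreviate the distance by $\varrho$. The equation $A[r]=1$ gives $|r-\tilde r|\le C\varrho$, and therefore
$$|A[mr]-\tilde A[m\tilde r]|\le C\varrho\,e^{-mr_-L/2},\qquad|k[mr]-\tilde k[m\tilde r]|\le Cm\varrho.$$
The contraction (2.5) depends Lipschitz continuously on the sequence $A[mr]$. Hence the coefficient sequences satisfy $\|y-\tilde y\|_\rho\le C\varrho$ for a small fixed $\rho$. The relation $y=e^Y-1$ carries such a bound from $\rho$ to $\rho e^{r_-L/2}$, and so to every fixed radius. Inserting these estimates in (2.6) finishes the proof. ∎

The next theorem allows the data to deviate slightly from the deterministic model.

**Theorem 4.4** (*Posterior contraction*). *Let $\theta_0\in\Theta$ and $\beta>0$. Let $\Pi$ be a prior on $\Theta$ such that, for all small $\varrho$,*
$$\Pi\big(\operatorname{dist}(\theta,\theta_0)\le\varrho\big)\ge\exp(-\varrho^{-\beta}). \tag{4.2}$$
*Let the $X_i$ be independent Bernoulli variables whose means $q_i$ satisfy $\max_i|q_i-p_0(t_i)|\le n^{-1/\beta}$. Then, for every $\varepsilon\in(0,1)$, the posterior probability that*
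$$|R_0-R_0(\theta_0)|+|\bar\tau-\bar\tau(\theta_0)|\le e^{-(\log n)^{1-\varepsilon}}\quad\text{and}\quad W_1\big(g,g(\theta_0)\big)\le(\log n)^{-1+\varepsilon}$$
*tends to one in probability. The convergence is uniform over those $\theta_0$ for which (4.2) holds uniformly.*

*Proof.* By Lemma 4.3, the functions $\ell_\theta$ are uniformly bounded and uniformly Lipschitz. Summation by parts and Kolmogorov's maximal inequality give
$$\sup_\theta\Big|\sum_i(X_i-q_i)\ell_\theta(t_i)\Big|\le C\max_{j\le n}\Big|\sum_{i\le j}(X_i-q_i)\Big|=O_P(\sqrt n).$$
Replacing $q_i$ by $p_0(t_i)$ costs $O(n^{1-1/\beta})$. The sum of divergences in (4.1) is comparable to
$$V(\theta)=\sum_i\big(w_\theta(t_i)-w_{\theta_0}(t_i)\big)^2.$$

Fix $0<a<\min(1/2,1/\beta)$. The ball of radius $n^{-1/(2\beta)}$ about $\theta_0$ has prior mass at least $e^{-\sqrt n}$, and on it $V\le Cn^{1-1/\beta}$. With probability tending to one, the prior mean of the likelihood ratio is therefore at least $\exp(-n^{1-a})$, and
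$$\Pi\big(V>n^{1-a/2}\mid X_1,\dots,X_n\big)\le\exp\big(2n^{1-a}-cn^{1-a/2}\big)\to0.$$
If $V\le n^{1-a/2}$, the uniform Lipschitz bound gives $\sup_I|w_\theta-w_{\theta_0}|\le Cn^{-a/6}$. Now apply Theorem 3.6 with $\varepsilon/2$. ∎

*Remark.* Condition (4.2) is mild. A Dirichlet process with uniform base measure on a compact interval gives every $W_1$-ball of radius $\varrho$ a mass at least $\exp(-C\varrho^{-1}\log(1/\varrho))$. This follows from a partition into cells of length about $\varrho$ and the usual small-ball bound for Dirichlet vectors [6]. One may thus use such priors for $g$ and for the free part of a compactly supported $k$, with uniform priors for the scalar parameters.

## 5. Illustrations

We apply the results to environmental sampling in §5.1. In §5.2 we show that the exponent in the slow rate is sharp, and in §5.3 that the latent period cannot simply be dropped.

### 5.1 Environmental sampling

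Consider an outbreak version of the environmental model in [2, §2.1], with permanent immunity and a fixed latent period $L$. Infectious individuals shed at a constant rate for a time with survival function $\bar G$ and finite mean. The shed material decays at a rate $\rho$. Both $A$ and the measured infectious pressure then have a kernel proportional to
$$\delta_L*\big(\bar G(\tau)\,d\tau\big)*\big(e^{-\rho\tau}d\tau\big).$$
After the lag is removed, the onset order is $2$ for every $\bar G$ and $\rho$. By Theorem 4.1, the probabilities of an uncalibrated test on any window determine $A$, and hence $R_0$, $L$ and the attack rate. Neither the catchment size, the law of the infectious period, nor $\rho$ has to be known. This example is covered by the identification results only, since $A$ has unbounded support.

### 5.2 Limits of convergence

The following lower bound uses moment matching, as in [10].

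**Proposition 5.1** (*The generation interval is learned slowly*). *In the setting of §4.2, with $q_i=p_\theta(t_i)$, there is $c>0$ such that every sequence of estimators $\hat g_n$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta}\mathbf P_\theta\big(W_1(\hat g_n,g)\ge c/\log n\big)\ge1/2.$$

*Proof.* Fix admissible $k$, $N$ and $t_0$. Let $A$ be uniform on $[L,L']$ with mass $R_-$ and growth rate $r$. Let $s\in[-1,1]$ be an affine rescaling of $e^{-r\tau}$. In this variable $A$ has density at least some $c_0>0$. For $J\ge1$ put
$$\tilde A=A+c_0\,\sigma(s)\,ds,\qquad\sigma(\cos\vartheta)=\operatorname{sign}\sin\big((J+2)\vartheta\big).$$

The sine series of $\sigma(\cos\vartheta)$ on $[0,\pi]$ contains only multiples of the frequency $J+2$. Hence $\int\sigma(s)s^m\,ds=0$ for $0\le m\le J$, that is, $\tilde A[mr]=A[mr]$ for these $m$. The two models therefore share $R_0$, $r$ and, by (2.5), the coefficients $w_1,\dots,w_J$. The uniform bounds on $u$ give $\sup_I|w-\tilde w|\le Ce^{-J}$.

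The primitive of $\sigma$ has slope $\pm1$ on each of $J+2$ intervals of total length $2$. Its $L^1$ norm is thus at least $1/(J+2)$, and so $W_1(g,\tilde g)\ge c/J$.

Take $J=\lceil2\log n\rceil$. The two laws of the data are then within $C/n$ in total variation, while the targets are at least $c/\log n$ apart. The two-point testing bound completes the proof. ∎

### 5.3 An outbreak without latency

For a fixed infectious period and no latency, the outbreak is logistic. This solution is classical and is associated with the work of Wilson and collaborators, cf. [17]. Given $r>0$ and $\zeta\in(0,1)$, take
$$A(d\tau)=\frac r\zeta\,\mathbf 1_{[0,\,-\log(1-\zeta)/r]}(\tau)\,d\tau,\qquad z(t)=\frac{\zeta e^{rt}}{\zeta+e^{rt}}.$$
Direct integration gives
$$A*z=\log\frac{\zeta+e^{rt}}{\zeta+(1-\zeta)e^{rt}}=-\log(1-z),$$
so (2.1) holds with $R_0=-\log(1-\zeta)/\zeta$. With $k=\delta_0$, $N=1/\zeta$ and $t_0=-r^{-1}\log\zeta$, the signal is $re^{rt}/(1+e^{rt})^2$ for every $\zeta$. Thus every $R_0>1$ produces exactly the same data, even though the delay is known.

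## 6. Conclusions

In the deterministic model with a strictly positive minimal latent period, an outbreak carries information that is usually supplied from outside. For a homogeneous population and a known onset order, it determines the generation interval and the measurement delay simultaneously. For a heterogeneous population with compartmental delays, it determines the attack rate. Under the stronger conditions of §4.2, the posterior learns $R_0$ much faster than any method can learn the generation-interval distribution.

The rates are asymptotic. The threshold $\delta_\varepsilon$ produced by the proof is extremely small, so they make no promise about practical sample sizes. Contact patterns that change in time are not covered, nor are latent periods with mass arbitrarily near zero, as in the standard SEIR model. It remains open whether the onset order in Theorem 3.1 can be left unknown, and whether $R_0$ can be estimated on $\Theta$ at a polynomial rate.

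## References

1. A. D. Barbour and G. Reinert. Approximating the epidemic curve. *Electron. J. Probab.* 18, no. 54, 2013.
2. S. Bronstein, S. Engblom, and R. Marin. Bayesian inference in epidemics: linear noise analysis. arXiv:2203.10906, 2022.
3. R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
4. O. Diekmann. Limiting behaviour in an epidemic model. *Nonlinear Anal.* 1:459–470, 1977.
5. A. Ducrot, P. Magal, T. Nguyen, and G. F. Webb. Identifying the number of unreported cases in SIR epidemic models. *Math. Med. Biol.* 37, 2020.
6. S. Ghosal and A. van der Vaart. *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press, 2017.
7. T. E. Harris. *The Theory of Branching Processes*. Springer, 1963.
8. W. K. Hayman. *Meromorphic Functions*. Clarendon Press, 1964.
9. W. O. Kermack and A. G. McKendrick. A contribution to the mathematical theory of epidemics. *Proc. R. Soc. Lond. A* 115:700–721, 1927.
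10. W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45:2218–2247, 2017.
11. T. E. Loman, A. P. Browning, and R. E. Baker. Structural functional identifiability of unknown differential equation observation maps. arXiv:2611.22018, 2026.
12. O. Melikechi, A. L. Young, T. Tang, T. Bowman, D. Dunson, and J. Johndrow. Limits of epidemic prediction using SIR models. *J. Math. Biol.* 85, 2022.
13. R. Nevanlinna. *Le théorème de Picard–Borel et la théorie des fonctions méromorphes*. Gauthier-Villars, 1929.
14. J. R. Palacio, K. B. Ensor, J. Schedler, et al. Modeling disease transmission dynamics with population-weighted spatial inference for wastewater-based epidemiology. arXiv:2608.08823, 2026.
15. N. Tuncer and T. T. Le. Structural and practical identifiability analysis of outbreak models. *Math. Biosci.* 299:1–18, 2018.
16. J. Wallinga and M. Lipsitch. How generation intervals shape the relationship between growth rates and reproductive numbers. *Proc. R. Soc. B* 274:599–604, 2007.
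17. E. B. Wilson and M. H. Burke. The epidemic curve. *Proc. Natl. Acad. Sci. USA* 28:361–367, 1942.
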